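\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{definition}[teo]{Definition}
\newtheorem{rmk}[teo]{Remark}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\T{\mathbb T}
\def\Z{\mathbb Z}
\newcommand{\Cp}{\overline{\mathbb C}_+}
\newcommand{\eps}{\varepsilon}
\newcommand{\ros}{\textrm{ros}}
\newcommand{\bls}{\textrm{bls}}
\newcommand{\full}{\textrm{full}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Decay of smooth solutions of a fast hyperbolic PDE coupled with a slow ODE: an exact criterion for almost all speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

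\begin{document}
\maketitle

\begin{abstract}
This paper considers a fast system of linear transport equations coupled at the boundary with a slow linear ODE, under the assumption that the reduced order system is exponentially stable. Stability for a small time-scale ratio $\eps$ is known when the boundary-layer system is also exponentially stable, which excludes lossless networks and many partially damped ones. We drop this second assumption and determine, for almost all transport speeds, when smooth solutions decay. Two integrals, independent of the speeds, select one of three behaviors: decay for every small $\eps$; decay for a set of $\eps$ of density one at $0$, but not along some sequence tending to $0$; or infinitely many poles in the closed right half-plane for almost every $\eps$. We also show that, for almost all speeds, a square-summable impulse response of the boundary layer guarantees the first behavior for every such ODE. For passive boundary conditions, this condition yields asymptotic stability in $L^2$, and it is necessary if the ODE may be coupled to two copies of the PDE.
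\end{abstract}

\section{INTRODUCTION}

A network of pipes, strings, or transmission lines attached to a lumped device or to a dynamic controller is described by a hyperbolic partial differential equation (PDE) coupled with an ordinary differential equation (ODE) \cite{BC}. Waves often cross the network much faster than the lumped state evolves, and it is then customary to replace the network by its steady state.

The singular perturbation method formalizes this practice. It splits the dynamics into a slow \emph{reduced order system} and a fast \emph{boundary-layer system}. For linear systems in finite dimension, asymptotic stability of both implies that of the full system when the time scales are far enough apart \cite{KKO}. For PDEs, the method has been justified for several classes of systems, and counterexamples are also known \cite{TPG,TM,CP,MC}.

We study the system
\begin{equation}\label{sys}
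\left\{
\begin{aligned}
&\dot z(t)=Az(t)+By(1,t),\\
&\eps y_t(x,t)+\Lambda y_x(x,t)=0,\qquad x\in(0,1),\\
&y(0,t)=G_1y(1,t)+G_2z(t),\\
&z(0)=z_0,\qquad y(\cdot,0)=y_0,
\end{aligned}\right.
\end{equation}
where $z(t)\in\R^n$, $y(x,t)\in\R^m$, all matrices are real, $I-G_1$ is invertible, $\eps>0$, and
\[
\Lambda=\diag(\lambda_1I_{m_1},\dots,\lambda_dI_{m_d}),\qquad\lambda_j>0.
\]
The multiplicities $m_j$ are fixed, and the vector of travel times $\tau=(1/\lambda_1,\dots,1/\lambda_d)$ is a parameter. Taking $d=m$ leaves all speeds free. Taking $m_j=2$ covers networks whose edges carry waves in both directions.

Suppose that the reduced order system is exponentially stable. Tang and Mazanti \cite{TM} proved that \eqref{sys} is exponentially stable for small $\eps$ under a matrix inequality on $G_1$ and $\Lambda$. Arias, Marx, and Mazanti \cite{AMM} replaced this inequality by the exponential stability of the boundary-layer system. For a PDE, this is still much more than asymptotic stability. It fails for lossless networks, and for many networks damped at only a few nodes, whose decay depends on the arithmetic of $\tau$ \cite{DZ,VZ}. The PDE then has modes with arbitrarily weak damping, and the ODE, however slow, may destabilize some of them.

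The closest results on this situation concern neutral delay equations with poles approaching the imaginary axis \cite{Bru,RSR,BFP}. They assume commensurate delays, so that the poles form finitely many chains which can be expanded at infinity. For $d\ge2$, commensurate vectors $\tau$ form a set of measure zero.

Our main result, Theorem~\ref{thm:main}, treats almost every $\tau$, with no stability assumption on the boundary layer. It gives a necessary and sufficient condition for the smooth solutions of \eqref{sys} to decay for all small $\eps$, and describes the two ways in which this can fail. The condition is the convergence of two integrals that do not involve $\tau$. Theorem~\ref{thm:l2} then shows that, for almost every $\tau$, square summability of the impulse response of the boundary layer makes the method valid for every ODE, and gives a converse in the passive case. To our knowledge, no criterion of this kind was available for incommensurate travel times.

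Section~\ref{sec:prelim} introduces the subsystems, the notion of stability, and some facts on subanalytic sets. Section~\ref{sec:main} states and proves the main result. Section~\ref{sec:comp} compares it with \cite{AMM} and proves Theorem~\ref{thm:l2}. Section~\ref{sec:ex} shows that all three behaviors occur, and Section~\ref{sec:concl} concludes.

\smallskip
\noindent\emph{Notation.} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\rho(\cdot)$ for the spectral radius. We set $\R_+=(0,\infty)$, $\Cp=\{s:\Real s\ge0\}$, $\mathbb S=\{u\in\C:|u|=1\}$, $\T^d=(\R/2\pi\Z)^d$, and $\mathbf 1=(1,\dots,1)$. Exponentials of vectors are taken componentwise, and $D(w)=\diag(w_1I_{m_1},\dots,w_dI_{m_d})$ for $w\in\C^d$. Lebesgue measure is denoted by $\meas$ and has total mass $1$ on $\T^d$ and $\mathbb S$. The $(d-1)$-dimensional Hausdorff measure is denoted by $\area$. The letter $K$ denotes a compact box in $\R_+^d$, and $C$ a constant that may change from line to line. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$, and we set $\dist(\theta,\emptyset)=\infty$.

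\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Singular perturbation method}

The reduced order system of \eqref{sys} is
\begin{equation}\label{ros}
\dot{\bar z}=A_0\bar z,\qquad\bar z(0)=z_0,
\end{equation}
with $A_0=A+B(I-G_1)^{-1}G_2$. The boundary-layer system is
\begin{equation}\label{bls}
\bar y_t+\Lambda\bar y_x=0,\qquad\bar y(0,t)=G_1\bar y(1,t).
\end{equation}
Their characteristic functions are $\Delta_\ros(s)=\det(sI-A_0)$ and $\Delta_\bls(\zeta)=\det(I-D(e^{-\zeta\tau})G_1)$. Define
\begin{align*}
G(s)&=G_1+G_2(sI-A)^{-1}B,\\
p(w,s)&=\det(I-D(w)G(s)),\\
P(w,s)&=\det(sI-A)\,p(w,s)\\
&=\det\begin{bmatrix}sI-A&BD(w)\\G_2&I-G_1D(w)\end{bmatrix}.
\end{align*}
The polynomial $P$ has degree $n$ in $s$, with leading coefficient $\det(I-D(w)G_1)$, and $P(\mathbf1,s)=\det(I-G_1)\Delta_\ros(s)$.

The \emph{poles} of \eqref{sys} are the roots of $\Delta_\full(s,\eps)=P(e^{-\eps s\tau},s)$. Set
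\[
\Phi(\zeta)=(I-D(e^{-\zeta\tau})G_1)^{-1},\quad H(\zeta)=\Phi(\zeta)D(e^{-\zeta\tau}).
\]
As in \cite{AMM}, a Schur complement gives, when $\Delta_\bls(\eps s)\ne0$,
\begin{equation}\label{schur}
\Delta_\full(s,\eps)=\Delta_\bls(\eps s)\det(sI-A-BH(\eps s)G_2).
\end{equation}

\subsection{Well-posedness and stability}

System \eqref{sys} defines a strongly continuous semigroup on $\mathcal X=\C^n\times L^2(0,1;\C^m)$ \cite[Appendix~A]{BC}. Its generator $\mathcal A(z,y)=(Az+By(1),-\eps^{-1}\Lambda y')$ acts on the pairs with $y\in H^1$ and $y(0)=G_1y(1)+G_2z$. Integrating the resolvent equation in $x$ and using Cramer's rule, one sees that the spectrum of $\mathcal A$ consists of the poles, which are eigenvalues, and that
\begin{equation}\label{resolvent}
\|(s-\mathcal A)^{-1}\|\le\frac{C(1+|s|)^n}{|\Delta_\full(s,\eps)|},\qquad s\in\Cp.
\end{equation}

\begin{definition}
System \eqref{sys} is \emph{stable for smooth data} if there exist $k\in\mathbb N$ and $C>0$ such that
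\[
\|e^{t\mathcal A}X_0\|\le\frac{C}{1+t}\bigl(\|X_0\|+\|\mathcal A^kX_0\|\bigr)
\]
for all $t\ge0$ and all $X_0$ in the domain of $\mathcal A^k$.
\end{definition}

A pole in $\Cp$ yields a smooth solution that does not tend to $0$, and so rules out this property. The definition does not require the semigroup to be bounded on $\mathcal X$. To verify it, we use the following two standard facts (see, e.g., \cite{BEPS} for results like the second).

\begin{lem}\label{lem:outer}
Let $f,g$ be holomorphic near $\Cp$ and bounded on $\Cp$. Assume that $f$ has no zero in $\Cp$ and $f(s)\to1$ as $s\to+\infty$. If $g/f=O((1+|s|)^N)$ on $i\R$, with $N\ge0$, then the same holds on $\Cp$.
\end{lem}

\begin{proof}
The inner factor of $f$ has no zeros, no singular mass on $i\R$, and no exponential factor. Hence $f$ is outer, and Smirnov's maximum principle \cite[Chapter~II]{Gar} applies to $g/((1+s)^Nf)$.
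\end{proof}

\begin{prop}\label{prop:decay}
If \eqref{sys} has no pole in $\Cp$ and $|\Delta_\full(i\xi,\eps)|\ge\xi^{-N}$ for some $N\in\mathbb N$ and all large $\xi$, then it is stable for smooth data.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:outer} with $f=\Delta_\full/(1+s)^n$ and $g=1$. By \eqref{resolvent}, the resolvent is $O((1+|s|)^{N+n})$ on $\Cp$. Take $k=2(N+n)+2$ and $b>0$ larger than the growth bound. Shifting the Laplace inversion contour to $i\R$ gives
\[
e^{t\mathcal A}(b-\mathcal A)^{-k}=\frac1{2\pi}\int_\R\frac{e^{i\xi t}}{(b-i\xi)^k}(i\xi-\mathcal A)^{-1}d\xi.
\]
One integration by parts concludes the proof.
\end{proof}

\subsection{Subanalytic sets}

By \emph{subanalytic} we mean globally subanalytic. These are the sets and functions definable, with quantifiers, from polynomials and from analytic functions restricted to compact boxes. We identify $\T^d$ with $[0,2\pi)^d$. A family of sets is subanalytic if its graph is. We use the following facts; see \cite{DM} for the first two and \cite{CLR} for the third.

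\begin{itemize}
\item[(S1)] The members of a subanalytic family have a bounded number of connected components. In a subanalytic family of real functions of one variable, each is piecewise continuous and monotone, with a bounded number of pieces.
\item[(S2)] A subanalytic family of nonempty sets has a subanalytic selection. A subanalytic function of $\xi$ is given, for large $\xi$, by a convergent Puiseux series in $1/\xi$.
\item[(S3)] Let $(X_\xi)$ be a subanalytic family of subsets of $\T^d$ of dimension at most $k$. For large $\xi$, the $k$-dimensional measure of $X_\xi$ is continuous in $\xi$. It is either zero or asymptotic to $c\,\xi^{-\kappa}(\log\xi)^l$, with $c>0$, $\kappa\in\mathbb Q$, and $l$ a nonnegative integer.
\end{itemize}

Let $X$ range over a subanalytic family of subsets of $\T^d$ of dimension at most $d-1$. Let $\pi_j$ be the projection that forgets the $j$th coordinate. By the area formula and (S1),
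\begin{equation}\label{proj}
\area X\le C\sum_{j=1}^d\meas\pi_j(X).
\end{equation}
In particular, $\area X$ is bounded. The next lemma is a case of the Vitushkin--Ivanov entropy bound \cite{YC}.

\begin{lem}\label{lem:tube}
For $X$ in such a family and all $\delta>0$,
\[
\meas\{\theta:\dist(\theta,X)\le\delta\}\le C(\delta\area X+\delta^2).
\]
\end{lem}

\begin{proof}
We may assume $\delta\le1$. By averaging over translates, we find a cubic grid of mesh $\delta$ with no vertex in $X$ and whose edges contain at most $d\,\delta^{1-d}\area X$ points of $X$. For each cell meeting $X$, take a face of least dimension $k$ that meets $X$. If $k\ge2$, the interior of this face contains a whole component of the intersection of $X$ with a $k$-plane of the grid. There are $O(\delta^{2-d})$ such planes, each with boundedly many components. So $X$ meets $O(\delta^{1-d}\area X+\delta^{2-d})$ cells.
\end{proof}

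\section{MAIN RESULT}\label{sec:main}

Fix an integer $\xi_0>\max\{1,\rho(A)\}$. For $\theta\in\T^d$ and $\xi\ge\xi_0$, let $L(\theta,\xi)=D(e^{-i\theta})G(i\xi)$. This is the loop gain at frequency $\xi$ when the channels have phases $\theta$. Define
\begin{align*}
V(\xi)&=\meas\{\theta:\rho(L(\theta,\xi))\ge1\},\\
Z_\xi&=\{\theta:\det(I-L(\theta,\xi))=0\},\qquad Y_\xi=\bigcup_{\eta\ge\xi}Z_\eta,
\end{align*}
and
\[
J_1=\int_{\xi_0}^\infty V(\xi)\,d\xi,\qquad J_2=\int_{\xi_0}^\infty\area Y_\xi\,d\xi.
\]
These integrals do not depend on $\tau$ or $\eps$. The second is used only when $J_1<\infty$, in which case its integrand is bounded (Lemma~\ref{lem:dim}). Only their convergence matters, so we enlarge $\xi_0$ when convenient.

\begin{teo}\label{thm:main}
Suppose that \eqref{ros} is exponentially stable. Then the following holds for almost every $\tau\in\R_+^d$.
\begin{itemize}
\item[(a)] If $J_1<\infty$ and $J_2<\infty$, there exists $\eps_*>0$ such that \eqref{sys} is stable for smooth data for every $\eps\in(0,\eps_*]$.
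\item[(b)] If $J_1<\infty$ and $J_2=\infty$, the set of $\eps>0$ for which \eqref{sys} is stable for smooth data has right density one at $0$. However, there is a sequence $\eps_k\to0$ for which \eqref{sys} has a pole on $i\R$.
\item[(c)] If $J_1=\infty$, then \eqref{sys} has infinitely many poles in $\Cp$ for almost every $\eps>0$.
\end{itemize}
\end{teo}

Thus, for almost every $\tau$, smooth solutions decay for all small $\eps$ if and only if both integrals converge. By (S3), this amounts to comparing two rational exponents with $1$.

Let us describe the idea of the proof. The system depends on $\eps$ and $\tau$ only through $h=\eps\tau$, and its phases at frequency $\xi$ are $\xi h\in\T^d$. By a Nyquist argument, unstable poles require the line $\xi\mapsto\xi h$ to meet the \emph{Nyquist set}
\[
S_\xi=\{\theta:L(\theta,\xi)\text{ has an eigenvalue in }[1,\infty)\}.
\]
This set has dimension at most $d-1$, since each circle $\theta+\R\mathbf1$ meets it at most $m$ times. We first prove that its area is comparable to $V(\xi)$. We then estimate how often a typical line meets a moving hypersurface, in the spirit of Khintchine's theorem \cite{Har}. Crossings of $S_\xi$ may cancel each other, so they give only an upper bound on the number of unstable poles. The lower bound comes from computing the mean winding number over $h$.

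\subsection{Area of the Nyquist set}

For a nonzero polynomial $f$ in one variable, let $\nu(f)$ count its zeros in the closed unit disc, those on $\mathbb S$ having weight $\frac12$. This is the mean of $\Real(uf'/f)$ over $\mathbb S$. Factoring $f$ shows that the $L^1(\mathbb S)$ norm of this function is at most $\deg f$.

For a nonzero polynomial $Q$ on $\C^k$, let $\nu_j(Q)$ be the mean of $\Real(w_j\partial_jQ/Q)$ over $\mathbb S^k$. By Fubini's theorem, it is the mean value of $\nu$ for $Q$ as a polynomial in $w_j$. Let $\nu_0(Q)$ be the mean of $\nu(u\mapsto Q(uw))$ over $w\in\mathbb S^k$. The chain rule gives
\begin{equation}\label{nu}
\nu_0(Q)=\nu_1(Q)+\dots+\nu_k(Q).
\end{equation}
These averages are classical in the theories of mean motion and of amoebas \cite{JT,PR}. Write $\nu_j(\xi)=\nu_j(p(\cdot,i\xi))$. The zeros of $u\mapsto\det(I-uL)$ are the inverses of the nonzero eigenvalues of $L$, so
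\begin{equation}\label{nuV}
\tfrac12V(\xi)\le\nu_0(\xi)=\sum_{j=1}^d\nu_j(\xi)\le mV(\xi).
\end{equation}

\begin{lem}\label{lem:two}
Let $Q(u,v)$ be a polynomial of degree at most $m$ in each variable, with $Q(0,0)\ne0$. Let $F$ be the set of $u\in\mathbb S$ such that $Q(ru,rv)=0$ for some $r\in(0,1]$ and $v\in\mathbb S$. Then $\meas F\le C\nu_0(Q)$, where $C$ depends only on $m$.
\end{lem}

\begin{proof}
Since $\nu_0$ is additive over factors, we may assume that $Q$ is irreducible. Let $E$ be the set of $u\in\mathbb S$ such that $Q(u,\cdot)$ has a zero in the closed unit disc. Define $E'$ in the same way with the variables exchanged. By \eqref{nu}, $b:=\meas E+\meas E'\le2\nu_0(Q)$. If $Q$ does not depend on $v$, then $F$ is finite. If it does not depend on $u$, then $F\subset E$. So assume that it depends on both.

\emph{Step 1: the relevant zeros are close to $\mathbb S^2$.} Suppose that $Q(u_0,v_0)=0$ with $|u_0|=|v_0|=r<1$. Compose $Q$ with automorphisms of the disc sending $0$ to $u_0$ and to $v_0$, and clear denominators. The new polynomial $\tilde Q$ vanishes at the origin, so $\nu_0(\tilde Q)\ge1$. The automorphisms distort lengths on $\mathbb S$ by a factor of at most $2/(1-r)$. Hence \eqref{nu} gives $1\le2mb/(1-r)$, that is,
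\[
1-r\le R:=2mb.
\]
If $R=0$, then $F\subset E$, and if $R>1/4$ the conclusion is trivial. Assume $0<R\le1/4$.

\emph{Step 2: a lower bound on a derivative.} Let $\Sigma$ consist of $0$, the zeros of the leading coefficient of $Q$ in $v$, and the $u$-coordinates of the common zeros of $Q$ and $vQ_uQ_v$. By B\'ezout's theorem, its cardinality is bounded in terms of $m$. The points of $\mathbb S$ within distance $2R$ of $\Sigma$ therefore have measure $O(R)$.

Let $u_*\in F\setminus E$ be at distance more than $2R$ from $\Sigma$. On the disc of center $u_*$ and radius $2R$, the roots $v(u)$ of $Q(u,\cdot)$ are holomorphic, with $vv'\ne0$. One of them satisfies $|v(ru_*)|=r$ for some $r\in[1-R,1)$, and $|v(u_*)|>1$. Set $k(u)=uv'(u)/v(u)$. Along the segment $[ru_*,u_*]$, the derivative of $\log|v|$ with respect to $\log|u|$ is $\Real k$. So this segment contains a point $u_1$ with $|k(u_1)|\ge1$ and a point $u_2$ with $|v(u_2)|=1$.

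The equation $k(u)=\gamma$ means $uQ_u+\gamma vQ_v=0$. By B\'ezout's theorem, $k$ is either constant or takes each value at most $N=4m^2$ times. In the second case, a branch of $(k(u_1)/k)^{1/(N+1)}$ omits $0$ and some $(N+1)$th root of unity, and has modulus $1$ at $u_1$. Schottky's theorem bounds it at $u_2$. In both cases, $|v'(u_2)|\ge|k(u_2)|\ge c$, where $c>0$ depends only on $m$.

\emph{Step 3: conclusion.} We have shown that $u_*$ is the radial projection of a point of the set $\Gamma$ of those $u\notin\Sigma$, $\frac12\le|u|\le1$, at which some root satisfies $|v|=1$ and $|v'|\ge c$. The corresponding pairs $(u,v)$ lie above $v\in E'$, at most $m$ of them above each $v$, and $|du/dv|\le1/c$ there. Thus $\Gamma$ has length at most $2\pi m\meas(E')/c$. It follows that $\meas F\le\meas E+CR+C\meas E'\le Cb$.
\end{proof}

\begin{prop}\label{prop:area}
We have $\area S_\xi\asymp V(\xi)$ for $\xi\ge\xi_0$.
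\end{prop}

\begin{proof}
The set $\{\theta:\rho(L(\theta,\xi))\ge1\}$ equals $S_\xi+[0,2\pi]\mathbf1$, so $V(\xi)\le C\area S_\xi$. For the converse when $d=1$, note that $S_\xi$ has at most $m$ points and is empty unless $V(\xi)=1$.

Let $d\ge2$, and identify $\theta$ with $e^{-i\theta}\in\mathbb S^d$. For $w'\in\mathbb S^{d-1}$, apply Lemma~\ref{lem:two} to $Q(u,v)=p((uw',v),i\xi)$, which equals $1$ at the origin. Its set $F$ is $\{u\in\mathbb S:uw'\in\pi_d(S_\xi)\}$. Averaging over $w'$ gives $\meas\pi_d(S_\xi)\le C\nu_0(\xi)$. The same holds for each $\pi_j$, and we conclude by \eqref{proj} and \eqref{nuV}.
\end{proof}

\subsection{Lines and moving targets}

We call \emph{target} a subanalytic family $(X_\xi)_{\xi\ge\xi_0}$ of subsets of $\T^d$ of dimension at most $d-1$ such that
\begin{equation}\label{slow}
\dist(\theta,X_\eta)\le\log(\xi/\eta)\quad\text{for }\theta\in X_\xi,\ \xi_0\le\eta\le\xi.
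\end{equation}
Condition \eqref{slow} is automatic if $X_\xi$ decreases with $\xi$.

\begin{lem}
For $\xi_0$ large enough, $(S_\xi)$ is a target.
\end{lem}

\begin{proof}
Call a pair $(\theta,\xi)$ with $\theta\in S_\xi$ bad if $\dist(\theta,S_\eta)>(\xi-\eta)/\xi$ for all $\eta<\xi$ close enough to $\xi$. Bad pairs form a subanalytic set. If it were unbounded, (S2) would give a curve $(\theta(\xi),\xi)$ of bad pairs, defined for large $\xi$, with $\xi\theta'(\xi)\to0$. This contradicts $\dist(\theta(\xi),S_\eta)\le|\theta(\xi)-\theta(\eta)|$. So we may assume that there are no bad pairs.

Fix $\theta\in S_\xi$ and consider the set of $\eta\in[\xi_0,\xi]$ satisfying \eqref{slow}. It contains $\xi$, and it is closed because the graph of $(S_\xi)$ is closed. Each of its points $\eta>\xi_0$ is a limit of smaller points $\eta'$ of the set, since no pair is bad and $(\eta-\eta')/\eta\le\log(\eta/\eta')$. Hence it is the whole interval.
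\end{proof}

\begin{lem}\label{lem:dim}
Assume that \eqref{ros} is exponentially stable. If the graph of $(Z_\xi)$ has dimension at least $d$, then $P$ has a nonconstant factor independent of $s$, and $J_1=\infty$. In particular, $(Y_\xi)$ is a target whenever $J_1<\infty$.
\end{lem}

\begin{proof}
Some irreducible factor $Q$ of $P$ vanishes on a $d$-dimensional submanifold of $\mathbb S^d\times i\R$. So does the polynomial
\[
Q^*(w,s)=(w_1\cdots w_d)^m\,\overline{Q(1/\bar w,-\bar s)}.
\]
This submanifold is totally real, so it lies in no complex algebraic set of dimension $d-1$. Hence $Q$ divides $Q^*$, and the roots of $Q(\mathbf1,\cdot)$ are symmetric about $i\R$. They are also roots of $\Delta_\ros$, so there are none. The leading coefficient of $Q$ in $s$ divides $\det(I-D(w)G_1)$, which is nonzero at $\mathbf1$. Therefore $Q$ does not depend on $s$. All the sets $Z_\xi\subset S_\xi$ then contain a fixed hypersurface, and Proposition~\ref{prop:area} gives $J_1=\infty$.
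\end{proof}

In the rest of this subsection, $(X_\xi)$ is a target and
\[
a(\xi)=\area X_\xi,\qquad\Psi(T)=\int_{\xi_0}^Ta(\xi)\,d\xi.
\]
By (S3), we may assume that $a$ is continuous and comparable to a bounded nonincreasing function, with $a(2\xi)\asymp a(\xi)$. We say that $h$ \emph{hits at time $\xi$} if $\xi h\in X_\xi$.

Given $\xi>0$ and $\theta\in[0,2\pi)^d$, the solutions of $\xi h=\theta$ in $\T^d$ are $h_\ell=(\theta+2\pi\ell)/\xi$, $\ell\in\Z^d$, and
\begin{equation}\label{unfold}
\int_{\R^d}\varphi(h)\,dh=\int_{[0,2\pi)^d}\xi^{-d}\sum_\ell\varphi(h_\ell)\,d\theta.
\end{equation}
In particular, given $K$ and $\omega_0>0$, we have for all measurable $E\subset\T^d$ and $\omega\ge\omega_0$
\begin{equation}\label{push}
\meas\{h\in K:\omega h\in E\}\le C\meas E.
\end{equation}

\begin{lem}\label{lem:conv}
Assume that $\Psi$ is bounded.
\begin{itemize}
\item[(i)] Given $K$ and $\omega_0>0$, there is $C$ such that, for $\eps\le\omega_0/\xi_0$, the set of $\tau\in K$ for which $\eps\tau$ hits at some time $\xi\ge\omega_0/\eps$ has measure at most $C\eps$.
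\item[(ii)] For almost every $h\in\R_+^d$, $\dist(\xi h,X_\xi)\ge\xi^{-2}$ for all large $\xi$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Cut $[\omega_0/\eps,T]$ into intervals of length $\delta/\eps$, with left endpoints $\eta_k$. By \eqref{slow}, a hit in the $k$th interval implies $\dist(\eps\eta_k\tau,X_{\eta_k})\le C\delta$. By \eqref{push} and Lemma~\ref{lem:tube}, the set of $\tau$ with a hit in $[\omega_0/\eps,T]$ has measure at most $C\sum_k(\delta a(\eta_k)+\delta^2)$. As $\delta\to0$, this tends to $C\eps\int_{\omega_0/\eps}^Ta$. Now let $T\to\infty$.

(ii) Let $\eta_0=\xi_0$ and $\eta_{k+1}=\eta_k+\eta_k^{-2}$. If the inequality fails in $[\eta_k,\eta_{k+1}]$ and $h\in K$, then $\dist(\eta_kh,X_{\eta_k})\le C\eta_k^{-2}$. Such $h$ have measure at most $C(a(\eta_k)+\eta_k^{-2})(\eta_{k+1}-\eta_k)$. This is summable, and the Borel--Cantelli lemma applies.
\end{proof}

For an integer $T\ge\xi_0$, let $N_T(h)$ be the number of intervals $[k,k+1]\subset[\xi_0,T]$, $k\in\Z$, during which $h$ hits. The second moment of $N_T$ involves a logarithmic loss. For moving targets on the circle, Michaud and Ram\'irez \cite{MR} overcome losses of this type by assuming extra divergence. Here, (S3) supplies the divergence we need.

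\begin{lem}\label{lem:second}
If $\Psi$ is unbounded, then $\|N_T\|_{L^2(K)}\le C\Psi(T)$ for large $T$.
\end{lem}

\begin{proof}
By (S3), $a(\xi)\ge c/\xi$ for large $\xi$, so $\log T\le C\Psi(T)$. Fix $\xi\in[\xi_0,T]$ and $\theta$. We claim that
\begin{equation}\label{claim}
\xi^{-d}\sum_{\ell:\,h_\ell\in K}\bigl(1+N_{\lfloor\xi\rfloor}(h_\ell)\bigr)\le C\Psi(T).
\end{equation}

Suppose that $h_\ell\in K$ hits at a time $\eta\in[\xi_0+2,\xi]$. By Dirichlet's theorem, there are coprime integers $1\le r\le q\le\xi$ with $|\eta-r\xi/q|\le1/q$. Put $\eta_{r,q}=(r\xi-1)/q\in[\xi_0,\eta]$. By \eqref{slow}, the point
\[
\frac{r\xi}{q}h_\ell=\frac rq(\theta+2\pi\ell)
\]
is within distance $C/q$ of $X_{\eta_{r,q}}$.

As $\ell$ runs over a complete set of residues modulo $q$, this point runs over a translate of the grid $(2\pi/q)\Z^d$ in $\T^d$. By Lemma~\ref{lem:tube}, the proportion of grid points within distance $C/q$ of $X_{\eta_{r,q}}$ is at most $C(a(\eta_{r,q})/q+1/q^2)$. The indices $\ell$ with $h_\ell\in K$ are covered by $O((\xi/q)^d)$ complete sets of residues. Each pair $(r,q)$ accounts for at most four unit intervals. So the left side of \eqref{claim} is at most
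\[
C+C\sum_{q\le\xi}\ \sum_{r\le q,\ \eta_{r,q}\ge\xi_0}\Bigl(\frac{a(\eta_{r,q})}q+\frac1{q^2}\Bigr).
\]
Since $\eta_{r,q}\ge r\xi/(2q)$, comparison with an integral gives $\sum_ra(\eta_{r,q})\le C(q/\xi)(1+\Psi(\xi))$. The total is thus at most $C(1+\Psi(\xi)+\log\xi)$, which proves \eqref{claim}.

By \eqref{unfold} and \eqref{claim}, for every measurable $E\subset\T^d$,
\[
\int_{\{h\in K:\,\xi h\in E\}}(1+N_{\lfloor\xi\rfloor})\,dh\le C\Psi(T)\meas E.
\]
Let $E_k$ be the set of $h\in K$ that hit during $[k,k+1]$. Cut this interval into pieces of length $\delta$. Apply the last inequality at each left endpoint $\xi$, with $E$ the $C\delta$-neighborhood of $X_\xi$. Using Lemma~\ref{lem:tube} and letting $\delta\to0$, we get
\[
\int_{E_k}(1+N_k)\,dh\le C\Psi(T)\int_k^{k+1}a(\xi)\,d\xi.
\]
Since $\int_KN_T^2=\sum_{\xi_0\le k<T}\int_{E_k}(1+2N_k)$, the result follows.
\end{proof}

We pass from mean values to statements valid almost everywhere through the next observation.

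\begin{lem}\label{lem:ae}
Assume that $\Psi$ is unbounded. Let $W_T$ and $M_T$, indexed by large integers $T$, be measurable functions on $\R_+^d$ such that:
\begin{itemize}
\item[(i)] on each $K$, $|W_T|\le C(1+N_T)$ and $|M_T|\le C$ almost everywhere;
\item[(ii)] $\int\psi\,(W_T/\Psi(T)-M_T)\to0$ for all $\psi\in C_c^\infty(\R_+^d)$;
\item[(iii)] $\liminf_T\int_EM_T>0$ for all compact $E$ of positive measure.
\end{itemize}
Then $\sup_T|W_T(h)|=\infty$ for almost every $h$.
\end{lem}

\begin{proof}
By (i) and Lemma~\ref{lem:second}, $W_T/\Psi(T)-M_T$ is bounded in each $L^2(K)$. By (ii), it tends weakly to $0$. If the conclusion failed, the $W_T$ would be uniformly bounded on a compact set $E$ of positive measure. Then $\int_EM_T\to0$, contradicting (iii).
\end{proof}

\begin{prop}\label{prop:div}
If $X_\xi$ decreases with $\xi$ and $\Psi$ is unbounded, then almost every $h\in\R_+^d$ hits at arbitrarily large times.
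\end{prop}

\begin{proof}
Let $W_T(h)$ be the number of hitting times in $[\xi_0,T]$. Let $\mathbf n(\theta)$ be a unit normal to $X_{\xi_0}$, defined outside a set of zero area. On $X_{\xi_0}\times[\xi_0,T]$, the map $(\theta,\xi)\mapsto h_\ell$ has Jacobian $\xi^{-d}|\mathbf n(\theta)\cdot h_\ell|$. By the area formula,
\[
\int\psi W_T=\int_{\xi_0}^T\!\!\int_{X_\xi}\xi^{-d}\sum_\ell\psi(h_\ell)|\mathbf n(\theta)\cdot h_\ell|\,d\theta\,d\xi,
\]
where $d\theta$ is the area element. In particular, $W_T$ is finite almost everywhere, and then $W_T\le CN_T$ on $K$ by (S1).

The integrand is a Riemann sum, equal to $(2\pi)^{-d}\int\psi(h)|\mathbf n(\theta)\cdot h|\,dh+O(1/\xi)$. So (i) and (ii) of Lemma~\ref{lem:ae} hold with
\[
M_T(h)=\frac{(2\pi)^{-d}}{\Psi(T)}\int_{\xi_0}^T\!\!\int_{X_\xi}|\mathbf n(\theta)\cdot h|\,d\theta\,d\xi.
\]
Condition (iii) holds because $\min_{|\mathbf n|=1}\int_E|\mathbf n\cdot h|\,dh>0$.
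\end{proof}

\subsection{Location of the poles}

\begin{prop}\label{prop:unstable}
If $J_1=\infty$, then for almost every $h\in\R_+^d$, system \eqref{sys} with $\eps\tau=h$ has infinitely many poles in $\Cp$.
\end{prop}

\begin{proof}
We use the target $(S_\xi)$, for which $\Psi$ is unbounded by Proposition~\ref{prop:area}. In $\{\Imag s\ge\xi_0\}$, the poles are the zeros of $f_h(s)=p(e^{-sh},s)$. Set
\[
W_T(h)=-\int_{\xi_0}^T\Real\frac{f_h'(i\xi)}{f_h(i\xi)}\,d\xi.
\]
Away from the zeros, $\Real(f_h'/f_h)(i\xi)$ is the derivative of $\arg f_h(i\xi)$.

Let $h\in K$. Choose $\sigma>0$ such that $|f_h-1|\le\frac12$ when $\Real s=\sigma$ and $\Imag s\ge\xi_0$. Consider the restrictions of $f_h$ to the segments $i\xi+[0,\sigma]$ and $i[\xi,\xi+1]$, $\xi\ge\xi_0$. Treating the phase $\xi h\in\T^d$ as an independent parameter, we see that they belong to one subanalytic family. By (S1), the integral of $|d\arg f_h|$ over each such segment, with the zeros removed, is bounded by a constant.

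This has two consequences. First, if $f_h$ has finitely many zeros in $\Cp$, the argument principle on rectangles $[0,\sigma]+i[\xi_1,T]$ lying above these zeros shows that $W_T(h)$ is bounded in $T$. Second, $|W_T|\le C(1+N_T)$. Indeed, each unit interval with a hit contributes $O(1)$ to $W_T$. On any interval without hits, the principal arguments of the numbers $1-\mu$, where $\mu$ runs over the eigenvalues of $L(\xi h,\xi)$, add up to a continuous argument of $f_h(i\xi)$. This argument is bounded by $m\pi$.

It remains to compute the mean of $W_T$. We have
\[
-\Real\frac{f_h'(i\xi)}{f_h(i\xi)}=\sum_{j=1}^dh_jU_j(\xi h,\xi)-U_0(\xi h,\xi),
\]
where $U_j(\theta,\xi)$ and $U_0(\theta,\xi)$ are the values of $\Real(w_j\partial_{w_j}p/p)$ and $\Real(\partial_sp/p)$ at $(e^{-i\theta},i\xi)$. For $j\ge1$, the function $U_j(\cdot,\xi)$ has mean $\nu_j(\xi)$ and $L^1$ norm at most $m$. Since $p$ is rational of degree at most $n$ in $s$, we have $\int_{\xi_0}^\infty|U_0(\theta,\xi)|\,d\xi\le2\pi n$ for almost every $\theta$.

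For $\varphi\in C_c^\infty$, Poisson summation gives $\xi^{-d}\sum_\ell\varphi(h_\ell)=(2\pi)^{-d}\int\varphi+O(\xi^{-2})$. Hence, by \eqref{unfold},
\[
\int\psi W_T=\int\psi(h)\sum_{j=1}^dh_j\int_{\xi_0}^T\nu_j(\xi)\,d\xi\,dh+O(1).
\]
Let $M_T(h)=\Psi(T)^{-1}\sum_jh_j\int_{\xi_0}^T\nu_j$. The $\nu_j$ are nonnegative, so \eqref{nuV} and Proposition~\ref{prop:area} give $M_T\asymp1$ on $K$. By Lemma~\ref{lem:ae}, $W_T(h)$ is unbounded for almost every $h$. The first consequence above concludes the proof.
\end{proof}

We turn to sufficient conditions for stability. Let
\[
\rho_0=\max_{\theta\in\T^d}\rho(D(e^{-i\theta})G_1).
\]
If $\rho_0>1$, then $V$ is bounded below for large $\xi$. So $J_1<\infty$ implies $\rho_0\le1$. If $\rho_0\le1$, the maximum principle applied to the traces of the powers of $D(w)G_1$ gives
\begin{equation}\label{polydisc}
\rho(D(w)G_1)\le1\quad\text{whenever }\max_j|w_j|\le1.
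\end{equation}

\begin{lem}\label{lem:nyq}
Assume that \eqref{ros} is exponentially stable and $\rho_0\le1$. Given $K$, there exist $\omega_0,\eps_0>0$ such that, for $\tau\in K$ and $\eps\le\eps_0$:
\begin{itemize}
\item[(i)] there is no pole $s\in\Cp$ with $|s|\le\omega_0/\eps$;
\item[(ii)] if $\eps\xi\tau\notin S_\xi$ for all $\xi\ge\omega_0/\eps$, there is no pole in $\Cp$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) follows the argument of \cite{AMM}. For $\omega_0$ small, $\Phi$ and $H$ are bounded on $\{|\zeta|\le\omega_0\}$, uniformly in $\tau\in K$. By \eqref{schur}, a pole with $|s|\le\omega_0/\eps$ is an eigenvalue of $A+BH(\eps s)G_2$. Such poles are therefore bounded, so this matrix is $A_0+O(\eps)$. It is Hurwitz for small $\eps$.

For (ii), let $\Omega=\{s:\Real s>0,\ |s|>\omega_0/\eps\}$ and $\mathcal L(s)=D(e^{-\eps s\tau})G(s)$. The matrix $G_1$ has no eigenvalue in $[1,\infty)$. If $\omega_0$ and then $\eps_0$ are small enough, the same is true of $\mathcal L(s)$ on the circular part of $\partial\Omega$. It is true on the rest of $\partial\Omega$ by assumption and by conjugation symmetry. So $\det(I-r\mathcal L)$ has no zero on $\partial\Omega$ for $r\in[0,1]$.

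For $r\le r_0<1$, its zeros in $\Omega$ lie in a fixed bounded set, by \eqref{polydisc} and since $G(s)\to G_1$. Their number is therefore the same as for $r=0$, namely zero. Hurwitz's theorem extends this to $r=1$.
\end{proof}

\begin{lem}\label{lem:loj}
If \eqref{sys} has no pole in $\Cp$ and $\dist(\eps\xi\tau,Z_\xi)\ge\xi^{-2}$ for large $\xi$, then it is stable for smooth data.
\end{lem}

\begin{proof}
The minimum of $|P(e^{-i\theta},i\xi)|$ over $\{\theta:\dist(\theta,Z_\xi)\ge\xi^{-2}\}$ is a positive subanalytic function of $\xi$. By (S2), it exceeds some $\xi^{-N}$ for large $\xi$. Apply Proposition~\ref{prop:decay}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assertion (c) follows from Proposition~\ref{prop:unstable} and Fubini's theorem. Assume from now on that $J_1<\infty$. It suffices to treat $\tau$ in a fixed box $K$. Take $\omega_0$ and $\eps_0\le\min\{1,\omega_0/\xi_0\}$ from Lemma~\ref{lem:nyq}.

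\emph{Density one.} By Proposition~\ref{prop:area}, Lemma~\ref{lem:conv} applies to $(S_\xi)$. Its part (i) and Lemma~\ref{lem:nyq} show that, for $\eps\le\eps_0$, the $\tau\in K$ giving a pole in $\Cp$ have measure at most $C\eps$. Since $Z_\xi\subset S_\xi$, its part (ii) and Lemma~\ref{lem:loj} show that almost all other pairs $(\tau,\eps)$ give stability for smooth data. Let $\mathcal B_\tau$ be the set of $\eps\le\eps_0$ for which this stability fails. By Fubini's theorem, $\int_{\mathcal B_\tau}d\eps/\eps<\infty$ for almost every $\tau\in K$. For such $\tau$, the set $\mathcal B_\tau$ has density zero at $0$.

\emph{Proof of (b).} By Lemma~\ref{lem:dim}, for each integer $k\ge1$ the family $(Y_{k\omega})_{\omega\ge\xi_0}$ is a decreasing target. If $J_2=\infty$, Proposition~\ref{prop:div} applies to it. So, for almost every $\tau$ and every $k$, there exist $\omega\ge\xi_0$ and $\xi\ge k\omega$ with $\omega\tau\in Z_\xi$. Then $i\xi$ is a pole for $\eps_k=\omega/\xi\le1/k$.

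\emph{Proof of (a).} Assume $J_2<\infty$. The sets
\[
\{\tau\in K:\omega\tau\in Y_{\omega/\eps}\text{ for some }\omega\ge\omega_0\}
\]
shrink as $\eps$ decreases. They have measure $O(\eps)$, by Lemma~\ref{lem:conv}(i) for the target $(Y_\xi)$. So almost every $\tau\in K$ lies outside all of them for $\eps\le\eps_*$, where $\eps_*\le\eps_0$ depends on $\tau$. Together with Lemma~\ref{lem:nyq}(i), this shows that there is no pole on $i\R$ for any $\eps\in(0,\eps_*]$.

We next check that poles cannot enter $\Cp$ from infinity. In the variable $\zeta=\eps s$, the poles with $|\zeta|\ge\xi_0$ are the zeros of
\[
p(e^{-\zeta\tau},\zeta/\eps)=\Delta_\bls(\zeta)+O(1/|\zeta|),
\]
where the error is uniform for $\zeta\in\Cp$ and $\eps\le1$. By \eqref{polydisc} and the invertibility of $I-G_1$, the function $\Delta_\bls$ is bounded away from zero on $[0,\infty)$. Choose $T_k\to\infty$ with $T_k\tau\to0$ in $\T^d$. Then $\Delta_\bls(\sigma\pm iT_k)\to\Delta_\bls(\sigma)$ uniformly in $\sigma\ge0$. Also, $\Delta_\bls(\zeta)\to1$ as $\Real\zeta\to\infty$.

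Thus, for large $k$ and all $\eps\in(0,\eps_*]$, the function $\zeta\mapsto\Delta_\full(\zeta/\eps,\eps)$ has no zero on the boundary of $[0,T_k]+i[-T_k,T_k]$. Its number of zeros inside is then independent of $\eps$. This number is zero for some $\eps$, by the density statement. Hence there is no pole in $\Cp$ for any $\eps\le\eps_*$.

Finally, Lemma~\ref{lem:conv}(ii) gives $\dist(\omega\tau,Y_\omega)\ge\omega^{-2}$ for almost every $\tau$ and large $\omega$. Since $Z_\xi\subset Y_{\eps\xi}$ for $\eps\le1$ and large $\xi$, Lemma~\ref{lem:loj} applies for every $\eps\le\eps_*$. \hfill$\blacksquare$

\begin{rmk}\label{rmk:growth}
Suppose also that $P$ has no nonconstant factor independent of $s$. By Lemma~\ref{lem:dim}, the vectors $(\theta+2\pi\ell)/\xi$ with $\theta\in Z_\xi$ form a null set. In case (c), system \eqref{sys} then has exponentially growing solutions for almost every $(\tau,\eps)$.
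\end{rmk}

\section{COMPARISON WITH THE CASE OF AN EXPONENTIALLY STABLE BOUNDARY LAYER}\label{sec:comp}

We recall the main result of \cite{AMM}.

\begin{teo}[\cite{AMM}]\label{thm:amm}
If \eqref{ros} and \eqref{bls} are exponentially stable, then so is \eqref{sys} for all small $\eps$.
\end{teo}

For $\tau$ with rationally independent entries, the Hale--Silkowski criterion says that \eqref{bls} is exponentially stable if and only if $\rho_0<1$ \cite[Chapter~9, Theorem~6.1]{HVL}. In that case, $V(\xi)=0$ and $Y_\xi=\emptyset$ for large $\xi$, and Theorem~\ref{thm:amm} gives more than case (a). If $\rho_0>1$, we are in case (c). The new content of Theorem~\ref{thm:main} is the case $\rho_0=1$, which includes every orthogonal $G_1$.

A useful feature of Theorem~\ref{thm:amm} is that its assumption on the PDE does not involve the ODE. To obtain a weaker assumption with this feature, expand, near $w=0$,
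\[
(I-D(w)G_1)^{-1}=\sum_{\alpha\in\mathbb N^d}\Phi_\alpha w^\alpha.
\]
The impulse response of \eqref{bls} consists of echoes of amplitude $\Phi_\alpha$ at times $\alpha\cdot\tau$. The condition $\rho_0<1$ means that these amplitudes decay geometrically. We ask only that
\begin{equation}\label{l2}
\sum_\alpha|\Phi_\alpha|^2<\infty.
\end{equation}
We call the boundary condition \emph{passive} if $|G_1|\le1$.

\begin{teo}\label{thm:l2}
(i) Assume \eqref{l2}. For almost every $\tau$, and for all $A,B,G_2$ such that \eqref{ros} is exponentially stable, there exist $\eps_*,C>0$ with the following property. For $\eps\le\eps_*$, system \eqref{sys} is stable for smooth data and, for all $(z_0,y_0)\in\mathcal X$,
\begin{equation}\label{tikh}
\|z-\bar z\|_{L^2(0,\infty)}\le C\eps\,(|z_0|+\|y_0\|_{L^2}).
\end{equation}
If moreover $|G_1|\le1$, the semigroup is bounded and all solutions tend to $0$ in $\mathcal X$.

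(ii) Assume that $|G_1|\le1$ and that \eqref{l2} fails. Then one can couple an ODE to two copies of the PDE so that the reduced order system is exponentially stable and case (c) of Theorem~\ref{thm:main} holds.
\end{teo}

\begin{proof}
(i) By \eqref{l2}, $I-D(w)G_1$ is invertible in the open unit polydisc, and $F(\theta)=|(I-D(e^{-i\theta})G_1)^{-1}|$ belongs to $L^2(\T^d)$. The function $1/F$ is a least singular value, hence Lipschitz. Fix $K$, and $\omega_0>0$ such that $F(\omega\tau)$ is bounded for $|\omega|\le\omega_0$ and $\tau\in K$.

If $F(\omega\tau)\ge2^k$ for some $\omega\in[\omega_0,2^{k+1}]$, then $F(\omega'\tau)\ge2^{k-1}$ for one of $O(4^k)$ equally spaced points $\omega'$ of this interval. By \eqref{push}, such $\tau\in K$ have measure at most $C4^k\meas\{F\ge2^{k-1}\}$. This is summable in $k$. So, for almost every $\tau$, $|\Phi(\zeta)|\le C(1+|\zeta|)$ on $i\R$. By Lemma~\ref{lem:outer} with $f=\Delta_\bls$, this bound holds on $\Cp$. As $H$ is holomorphic at $0$, we get $|H(\zeta)-H(0)|\le C|\zeta|$ on $\Cp$.

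Let $R_\eps(s)=(sI-A-BH(\eps s)G_2)^{-1}$, so that $R_0(s)=(sI-A_0)^{-1}$. For small $\eps$, a Neumann series gives, on $\Cp$,
\[
|R_\eps(s)|\le\frac C{1+|s|},\qquad|R_\eps(s)-R_0(s)|\le\frac{C\eps}{1+|s|}.
\]
By \eqref{schur}, $1/\Delta_\full=\det\Phi(\eps s)\det R_\eps(s)$ is polynomially bounded on $\Cp$, and Proposition~\ref{prop:decay} applies.

The Laplace transform of $z$ is
\[
\hat z(s)=R_\eps(s)\bigl(z_0+\eps B\Phi(\eps s)\phi(\eps s)\bigr),
\]
where $\phi(\zeta)=\int_0^1D(e^{-\zeta(1-x)\tau})\Lambda^{-1}y_0(x)\,dx$. Hence
\[
|\hat z(s)-R_0(s)z_0|\le C\eps\frac{|z_0|+|\phi(\eps s)|}{1+|s|}+C\eps^2|\phi(\eps s)|.
\]
The norms of $\phi$ in the Hardy spaces $\mathcal H^\infty$ and $\mathcal H^2$ are at most $C\|y_0\|_{L^2}$. The Paley--Wiener theorem gives \eqref{tikh}.

Now let $|G_1|\le1$ and fix $\eps\le\eps_*$. Give $\mathcal X$ the equivalent norm whose square is $|z|^2+\eps\int_0^1y^*\Lambda^{-1}y\,dx$, and let $X_0=(z_0,y_0)$. Let $\tilde y$ solve the PDE in \eqref{sys}, starting from $y_0$, with $z(t)$ replaced by $e^{-t}z_0$. Then $\tilde y-e^{-t}(I-G_1)^{-1}G_2z_0$ evolves under a contraction semigroup with an integrable source. So $\|\tilde y(\cdot,t)\|_{L^2}\le C\|X_0\|$. Following characteristics, we get $\int_0^t|\tilde y(1,r)|^2dr\le C(1+t)\|X_0\|^2$.

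The pair $(z-e^{-t}z_0,y-\tilde y)$ solves \eqref{sys} with zero initial data and with the forcing $(A+I)e^{-t}z_0+B\tilde y(1,t)$ in the ODE. Its transfer function is bounded on $\Cp$, because $R_\eps(s)$ and $H(\eps s)G_2R_\eps(s)$ are. Therefore
\[
\int_0^t\|e^{r\mathcal A}X_0\|^2dr\le C(1+t)\|X_0\|^2.
\]
After the change $x\mapsto1-x$, the adjoint system is \eqref{sys} with $(A^T,G_2^T,G_1^T,B^T)$ in place of $(A,B,G_1,G_2)$. This transposes $H$ and $R_\eps$, so the adjoint satisfies the same estimate. Following van Casteren \cite{vC}, we write
\[
t\langle e^{t\mathcal A}X_0,X_1\rangle=\int_0^t\langle e^{r\mathcal A}X_0,e^{(t-r)\mathcal A^*}X_1\rangle\,dr.
\]
The Cauchy--Schwarz inequality shows that the semigroup is bounded. Since smooth data are dense, all solutions tend to $0$.

(ii) Let $y^1,y^2$ be the two copies, with boundary conditions $y^k(0,t)=G_1y^k(1,t)+z^k(t)$, where
\begin{align*}
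\dot z^1&=-\gamma z^1-G_1y^2(1,t),\\
\dot z^2&=-\gamma z^2+G_1y^1(1,t).
\end{align*}
Up to reordering, this has the form \eqref{sys} with multiplicities $2m_j$. Its reduced order system is exponentially stable for large $\gamma$. Put $\varrho(\theta)=\rho(D(e^{-i\theta})G_1)\le1$. The loop gain has spectral radius
\[
\max_\pm\Bigl|1\pm\frac i{\gamma+i\xi}\Bigr|\,\varrho(\theta)=\bigl(1+\xi^{-1}+O(\xi^{-2})\bigr)\varrho(\theta).
\]
So $V(\xi)\ge\meas\{1-\varrho\le1/(2\xi)\}$ for large $\xi$. If $J_1$ were finite, $1/(1-\varrho)$ would thus be integrable.

Davies and Simon \cite{DS} proved that an $m\times m$ contraction $M$ satisfies $|(uI-M)^{-1}|\le\cot(\frac\pi{4m})/\dist(u,\operatorname{spec}M)$ for $u\in\mathbb S$. Hence the mean of $|(I-uM)^{-1}|^2$ over $u\in\mathbb S$ is at most $C/(1-\rho(M))$. Take $M=rD(e^{-i\theta})G_1$ with $r<1$, and integrate in $\theta$. Parseval's identity gives
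\[
\sum_\alpha|\Phi_\alpha|^2r^{2(\alpha_1+\dots+\alpha_d)}\le C\int_{\T^d}\frac{d\theta}{1-\varrho(\theta)}.
\]
Letting $r\to1$ would give \eqref{l2}. So $J_1=\infty$.
\end{proof}

\section{ILLUSTRATION}\label{sec:ex}

Consider $d=m$ parallel channels whose mean output $v(t)=\frac1d\sum_jy_j(1,t)$ is fed back to all of them through
\[
y_j(0,t)=-v(t)-z_1(t),\qquad j=1,\dots,d.
\]
Here $G_1=-\frac1d\mathbf1\mathbf1^T$ is passive and $\rho_0=1$. For $d\ge2$ and almost every $\tau$, system \eqref{bls} has no imaginary pole, so it is asymptotically stable \cite{AB}, though not exponentially. We compare two controllers:
\begin{align*}
k=1:&\quad\dot z_1=v,\\
k=2:&\quad\dot z_1=z_2+2v,\qquad\dot z_2=2v.
\end{align*}
Both reduced order systems are exponentially stable, with characteristic polynomials $s+\frac12$ and $s^2+s+1$. They do not depend on $d$.

We have $G(s)=g_k(s)G_1$, with $g_1=1+1/s$ and $g_2=1+2/s+2/s^2$. Thus
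\[
|g_1(i\xi)|^2=1+\xi^{-2},\qquad|g_2(i\xi)|^2=1+4\xi^{-4}.
\]
The matrix $L(\theta,\xi)$ has rank one and trace $-g_k(i\xi)\chi(\theta)$, where $\chi(\theta)=\frac1d\sum_je^{-i\theta_j}$. Since $1-|\chi(\theta)|\asymp\dist(\theta,\R\mathbf1)^2$, we get
\[
V(\xi)\asymp\xi^{-k(d-1)}.
\]
So $J_1=\infty$ exactly when $k(d-1)\le1$, and Remark~\ref{rmk:growth} then applies.

Since $\arg g_k(i\xi)\sim-k/\xi$, the sets $S_\xi$ and $Y_\xi$ lie within distance $O(1/\xi)$ of $\pi\mathbf1$. For $d\ge3$, \eqref{proj} gives $\area Y_\xi=O(\xi^{1-d})$, so $J_2<\infty$. For $d=2$, the set $Z_\xi$ consists of the two points with
\[
\frac{\theta_1+\theta_2}2=\pi+\arg g_k(i\xi),\qquad\cos\frac{\theta_1-\theta_2}2=\frac1{|g_k(i\xi)|}.
\]
The curve $Y_\xi$ then has length at least $c/\xi$, so $J_2=\infty$. Theorem~\ref{thm:main} gives the following cases.
\begin{center}
\begin{tabular}{c|ccc}
&$d=1$&$d=2$&$d\ge3$\\\hline
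$k=1$&(c)&(c)&(a)\\
$k=2$&(c)&(b)&(a)
\end{tabular}
\end{center}
For almost all speeds, the same integrator thus gives decay with three channels for every small $\eps$, and exponential growth with two channels for almost every $\eps$. The boundary layer is asymptotically stable in both situations.

Condition \eqref{l2} holds here if and only if $1/(1+\chi)\in L^2(\T^d)$. Averaging along $\R\mathbf1$, this means $1/(1-|\chi|^2)\in L^1(\T^d)$, that is, $d\ge4$. This is P\'olya's threshold for the transience of random walks in dimension $d-1$. By Theorem~\ref{thm:l2}, for almost all speeds, the singular perturbation method is valid for every ODE when $d\ge4$. When $d\le3$, it fails for some ODE coupled to two copies of the network.

\begin{rmk}
``Almost every $\tau$'' cannot be replaced by ``every rationally independent $\tau$'' in Theorem~\ref{thm:main}. Take $d=2$, $k=1$, and $\tau_1/\tau_2=\sqrt2$. If $\eps\xi\tau\in S_\xi$ with $\xi$ large, there are odd positive integers $n_j$ with $|\eps\xi\tau_j-\pi n_j|\le C/\xi$. Then $|n_1-\sqrt2\,n_2|\le C/\xi\le C\eps/n_2$, which is impossible for small $\eps$. By Lemma~\ref{lem:nyq}, there is no pole in $\Cp$ for small $\eps$, although $J_1=\infty$.
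\end{rmk}

\section{CONCLUSION}\label{sec:concl}

For an exponentially stable reduced order system and almost all transport speeds, we have determined exactly when the smooth solutions of \eqref{sys} decay for all small $\eps$. The answer depends on two integrals of the loop gain, which separate three behaviors, all of which occur. For almost all speeds, the exponential stability of the boundary layer assumed in \cite{AMM} can be relaxed to the square summability \eqref{l2}, at the price of polynomial decay. We have not determined when the semigroup is bounded in cases (a) and (b), outside the passive setting of Theorem~\ref{thm:l2}, nor described the exceptional speeds.

\begin{thebibliography}{99}
\bibitem{BC} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{KKO} P. Kokotovi\'c, H. K. Khalil, and J. O'Reilly, \emph{Singular Perturbation Methods in Control}. SIAM, 1999.
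\bibitem{TPG} Y. Tang, C. Prieur, and A. Girard, ``Tikhonov theorem for linear hyperbolic systems,'' \emph{Automatica}, vol.~57, 2015.
\bibitem{TM} Y. Tang and G. Mazanti, ``Stability analysis of coupled linear ODE-hyperbolic PDE systems with two time scales,'' \emph{Automatica}, vol.~85, 2017.
\bibitem{CP} E. Cerpa and C. Prieur, ``Singular perturbation analysis of a coupled system involving the wave equation,'' \emph{IEEE Trans. Automat. Control}, vol.~65, 2020.
\bibitem{MC} S. Marx and E. Cerpa, ``Singular perturbation analysis for a coupled KdV-ODE system,'' arXiv:2211.04103, 2022.
\bibitem{AMM} G. Arias, S. Marx, and G. Mazanti, ``Frequency domain approach for the stability analysis of a fast hyperbolic PDE coupled with a slow ODE,'' arXiv:2304.01977, 2023.
\bibitem{DZ} R. D\'ager and E. Zuazua, \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures}. Springer, 2006.
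\bibitem{VZ} J. Valein and E. Zuazua, ``Stabilization of the wave equation on 1-D networks,'' \emph{SIAM J. Control Optim.}, vol.~48, 2009.
\bibitem{Bru} W. E. Brumley, ``On the asymptotic behavior of solutions of differential-difference equations of neutral type,'' \emph{J. Differential Equations}, vol.~7, 1970.
\bibitem{RSR} R. Rabah, G. M. Sklyar, and A. V. Rezounenko, ``Stability analysis of neutral type systems in Hilbert space,'' \emph{J. Differential Equations}, vol.~214, 2005.
\bibitem{BFP} C. Bonnet, A. R. Fioravanti, and J. R. Partington, ``Stability of neutral systems with commensurate delays and poles asymptotic to the imaginary axis,'' \emph{SIAM J. Control Optim.}, vol.~49, 2011.
\bibitem{BEPS} A. B\'atkai, K.-J. Engel, J. Pr\"uss, and R. Schnaubelt, ``Polynomial stability of operator semigroups,'' \emph{Math. Nachr.}, vol.~279, 2006.
\bibitem{Gar} J. B. Garnett, \emph{Bounded Analytic Functions}. Springer, 2007.
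\bibitem{DM} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, 1996.
\bibitem{CLR} G. Comte, J.-M. Lion, and J.-P. Rolin, ``Nature log-analytique du volume des sous-analytiques,'' \emph{Illinois J. Math.}, vol.~44, 2000.
\bibitem{YC} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\bibitem{Har} G. Harman, \emph{Metric Number Theory}. Oxford Univ. Press, 1998.
\bibitem{JT} B. Jessen and H. Tornehave, ``Mean motions and zeros of almost periodic functions,'' \emph{Acta Math.}, vol.~77, 1945.
\bibitem{PR} M. Passare and H. Rullg{\aa}rd, ``Amoebas, Monge--Amp\`ere measures, and triangulations of the Newton polytope,'' \emph{Duke Math. J.}, vol.~121, 2004.
\bibitem{MR} G. Michaud and F. A. Ram\'irez, ``Toward Khintchine's theorem with a moving target: extra divergence or finitely centered target,'' arXiv:2506.04187, 2025.
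\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\bibitem{vC} J. A. van Casteren, ``Operators similar to unitary or selfadjoint ones,'' \emph{Pacific J. Math.}, vol.~104, 1983.
\bibitem{DS} E. B. Davies and B. Simon, ``Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle,'' \emph{J. Approx. Theory}, vol.~141, 2006.
\bibitem{AB} W. Arendt and C. J. K. Batty, ``Tauberian theorems and stability of one-parameter semigroups,'' \emph{Trans. Amer. Math. Soc.}, vol.~306, 1988.
\end{thebibliography}

\end{document}
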